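\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Exact High-Resolution Exponents of Multiple Description
Quantizers with Randomly Delivered Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector of dimension $L$ is quantized into $K$ descriptions of $R$
bits per dimension each, and uncoordinated servers each deliver one
description chosen uniformly and independently. A receiver that hears
$k$ servers has mean square error $D_k$. We determine exactly which
exponents $D_k\le 2^{-2Re_k+o(R)}$, $1\le k\le n$, can be attained
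simultaneously as $R\to\infty$. The result holds for all fixed $L$ and
$n$, every growth rate of $K$, and every source with a density and a
finite moment of order above two. The converse covers arbitrary
quantizers and decoders. The matching design is a cubic lattice
quantizer followed by a linear index assignment built from rank-metric
codes.

The same analysis solves the usual model, in which $k$ distinct
descriptions arrive at random, whenever $K/2^{LR}\to\infty$. There the
classical trade-off for a fixed number of descriptions survives if and
only if $n\le\max(1,L/2)$. For a uniform source and independent
servers we also show that priority encoding with Reed--Solomon layers,
which attains the classical trade-off, is strictly suboptimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiple description coding lets a receiver in a packet network use
whichever packets happen to reach it. The source is coded into several
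descriptions, every subset of them can be decoded, and the quality
improves with the size of the subset. This is attractive when content
comes from many servers at once, and most of all when the servers are
peers, caches or sensors that cannot agree on who sends what.

Practical descriptions are often produced by a central quantizer
followed by an index assignment \cite{Goyal01}. Vaishampayan
introduced this structure for scalars \cite{V93}. It was carried over
to lattices in \cite{VSS01} and to $K$ descriptions in \cite{OJH06}.
Huang and Wu \cite{HW06} gave a fast index assignment based on their
$K$-fraction lattice, and studied which $K$ minimizes the expected
distortion. In the last two designs, a receiver that misses some
descriptions averages the others. This improves on a single
description by only a constant factor. Behind that work lies a more
basic question. If only the dimension and the rate are prescribed, how
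small can the distortions $D_1,D_2,\ldots$ of receivers with
$1,2,\ldots$ descriptions be made at the same time?

Let each description take $q=2^{LR}$ values, where $L$ is the
dimension, and write $D_k=2^{-2Re_k+o(R)}$. If $K$ is fixed and the
received descriptions are distinct, the answer is classical. The
attainable exponents are those for which
\begin{equation}
\label{eq:classical}
e_k\le\sum_{\tau\le k}\tau w_\tau \quad\text{for all }k,
\end{equation}
for some probability vector $w$. They are attained by priority
encoding transmission (PET) \cite{PET}, which spends a fraction
$w_\tau$ of each description on a source layer protected by a
Reed--Solomon code of dimension $\tau$. The converse is that of
multilevel diversity coding \cite{RYH97,YZ99}. For Gaussian sources
and long blocks, Tian, Mohajer and Diggavi showed that such layering
is within a constant of the optimal rate \cite{TMD09}.

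This answer depends on the descriptions being few and distinct. If the
servers choose independently, or if $K$ is much larger than $q$, some
received sets are degenerate. Their probability is a negative power of
$q$. In fixed dimension the distortion is also a negative power of
$q$, so these rare sets can dominate it.

The closest earlier results concern one receiver at a time. Goyal
analyzed independently dithered uniform quantizers \cite{Goyal11}.
Boufounos showed that independently drawn non-monotone quantizers can
make the error exponentially small in their number
\cite{Boufounos12}. The balance between quantization error and rare
decoding failure is also central to sending a vector of fixed
dimension over a noisy channel. There, Hochwald and Zeger optimized
cascades of a quantizer and a channel code \cite{HZ97}, Merhav gave
bounds for general codes \cite{Merhav14}, and Burnashev found the mean
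square error exponent of the wideband Gaussian channel
\cite{Burnashev85}. Weinberger and Merhav asked whether unequal error
protection helps in the band-limited problem \cite{WM17}. We know of
no earlier determination of the joint trade-off among receivers in the
present setting.

In this paper we determine that trade-off for every source with a
density and a finite moment of order above two. Fix $L$ and $n$, let
$R\to\infty$, and let $\kappa$ be the limit of
$\min(1,\log K/\log q)$. If the servers choose uniformly and
independently, then $(e_1,\ldots,e_n)$ is attainable if and only if
\begin{equation}
\label{eq:main}
e_k\le\sum_{\tau\le t}\tau w_\tau+\frac L2\,(k-t)
\min\Bigl(\kappa,\sum_{\tau>t}w_\tau\Bigr),
\qquad 1\le t\le k\le n,
\end{equation}
for some probability vector $(w_1,\ldots,w_n)$. The same holds, with
$\kappa=1$, for a uniformly random set of $k$ distinct descriptions
when $K/q\to\infty$. The constraints with $t=k$ are
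(\ref{eq:classical}), and the others measure the cost of degenerate
sets.

In (\ref{eq:main}) the reliability of layer $t+1$ is governed by the
combined width of that layer and all finer layers. In PET it is
governed by the width $w_{t+1}$ alone. Our index assignment obtains
the extra protection at no first-order cost in rate. Whenever the
received descriptions are degenerate for a coarse layer, the finer
layers cancel, and the space they occupied turns into further checks
on the coarse layer.

Several tools are borrowed. We use the rank-metric codes of Delsarte
\cite{Delsarte78} and Gabidulin \cite{Gabidulin85}. Placing such codes
on successive digit planes is an idea from space-time coding
\cite{LK05,DCDA08}, and rank-metric codes over finite rings are
developed in \cite{KM19}. The converse combines the entropy argument
of \cite{RYH97,YZ99} with a two-point bound in the spirit of Ziv and
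Zakai \cite{ZZ69}. It splits the received descriptions into two parts,
as the straight-line bound of \cite{SGB67} splits a codeword.

Section \ref{sec:prelim} formulates the design problem. Section
\ref{sec:IA} presents the index assignment, and Section \ref{sec:opt}
proves that its exponents are optimal. Section \ref{sec:entropy}
treats entropy-coded descriptions. Section \ref{sec:param} discusses
the choice of parameters and compares the design with PET. Section
\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, the source $X\in\mathbb{R}^L$ has a density $g$, and
$\E\|X\|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Here
$\|x\|^2=L^{-1}\sum_i x_i^2$. Logarithms are to base two, and
$y^+=\max(y,0)$. The source, the dimension $L$ and the largest number
$n$ of received descriptions are fixed. Implied constants may depend
on them.

\subsection{Descriptions and Their Rate}

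A $K$-description quantizer consists of measurable maps
$\alpha_1,\ldots,\alpha_K$ on $\mathbb{R}^L$, each taking at most $q$
values, together with a decoder. Its rate is $R=L^{-1}\log q$. We let
$q\to\infty$ with $K=K(q)$, and assume that
\begin{equation}
\kappa_q\triangleq\min\Bigl(1,\frac{\log K}{\log q}\Bigr)
\longrightarrow\kappa\in[0,1].
\end{equation}

\subsection{Delivery and Distortion}

Let $T_1,\ldots,T_n\in\{1,\ldots,K\}$ be independent of $X$. We
consider two models.
\begin{itemize}
\item \emph{Independent delivery:} the $T_i$ are independent and
uniform.
\item \emph{Distinct delivery:} $K\ge n$, and the $T_i$ are drawn
uniformly without replacement.
\end{itemize}
Put $Z_i=\alpha_{T_i}(X)$, and write $T^k=(T_1,\ldots,T_k)$ and
$Z^k=(Z_1,\ldots,Z_k)$. Receiver $k$ outputs an arbitrary function
$\hat x(T^k,Z^k)$, and its distortion is
\begin{equation}
D_k=\E\|X-\hat x(T^k,Z^k)\|^2 .
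\end{equation}
Under distinct delivery this is the average over all sets of $k$
descriptions, as in \cite{OJH06,HW06}.

\subsection{Central Quantizer}

We need a central quantizer for which every prefix of the index is
useful. Nested cubic lattices suffice.

\begin{property}
\label{prop:central}
There are a map $x\mapsto(u_1,u_2,\ldots)\in\{0,1\}^{\mathbb N}$,
estimates $\hat x_j(u_1,\ldots,u_j)$ and a constant $c$ such that
$\E\|X-\hat x_j\|^2\le c\,2^{-2j/L}$ for all $j\ge0$.
\end{property}
\begin{IEEEproof}
Let $s\ge1$ be the least integer with $x\in[-2^s,2^s)^L$. Write $s$ in
a prefix code with lengths $\lambda_s\le2\log s+1$. Then list the
binary digits of the coordinates of $x$ within this cube, taking the
coordinates in turn. If $j\ge\lambda_s$, let $\hat x_j$ be the center
of the box specified by the first $j$ bits. Otherwise let
$\hat x_j=0$. In both cases each coordinate has error at most
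$2^{s+1-(j-\lambda_s)/L}$. Thus one may take $c=16\,\E[4^ss^4]$, which
is finite because $2^s\le2\max(1,\|x\|_\infty)$.
\end{IEEEproof}

\subsection{Optimal Design Problem}

\begin{definition}
A vector $(e_1,\ldots,e_n)$ is achievable if there are quantizers, one
for each large $q$, with $D_k\le2^{-2Re_k+o(R)}$ for all $k\le n$.
\end{definition}

For a probability vector $w=(w_1,\ldots,w_n)$ define
\begin{equation}
\label{eq:jh}
j_t=\sum_{\tau\le t}\tau w_\tau,\qquad
h_t=1-\sum_{\tau\le t}w_\tau,
\end{equation}
\begin{equation}
\label{eq:Ek}
E_k(w,\kappa)=\min_{1\le t\le k}
\Bigl\{j_t+\frac L2(k-t)\min(\kappa,h_t)\Bigr\}.
\end{equation}
Let $\cE_\kappa$ be the set of vectors $e$ such that, for some $w$,
$e_k\le E_k(w,\kappa)$ for all $k\le n$. This is the region
(\ref{eq:main}). It is closed, since $w$ ranges over a compact set.

\section{Index Assignment Algorithm}
\label{sec:IA}

The index assignment writes the bits of the central quantizer into a
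square matrix. Each description is the product of this matrix with a
vector, called its seed. We first establish the properties of such
matrices and then state the algorithm.

\subsection{Rank-Metric Planes}

Let $b\ge n$, and identify $\F_{2^b}$ with $\F_2^b$. A \emph{plane of
order} $\tau\le n$ holds $b\tau$ bits, read as
$c_0,\ldots,c_{\tau-1}\in\F_{2^b}$. Its matrix is the binary
$b\times b$ matrix of the $\F_2$-linear map
\begin{equation}
y\mapsto c_0y+c_1y^2+\cdots+c_{\tau-1}y^{2^{\tau-1}} .
\end{equation}

\begin{property}[\cite{Delsarte78,Gabidulin85}]
\label{prop:rank}
The matrix of a nonzero plane of order $t+1$ has rank at least $b-t$.
\end{property}
\begin{IEEEproof}
A nonzero polynomial of degree at most $2^t$ has at most $2^t$ roots.
\end{IEEEproof}

Let $A_d=\F_2[z]/(z^d)$, a ring with $2^d$ elements. Given $m$ planes
with matrices $C_0,\ldots,C_{m-1}$, form the matrix
\begin{equation}
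\label{eq:C}
C=C_0+zC_1+\cdots+z^{m-1}C_{m-1}
\end{equation}
over $A_m$. We say that a $b\times r$ matrix $V$ over $A_m$ is
\emph{$(t,d)$-degenerate} if, after reduction modulo $z^d$, all its
rows lie in the $A_d$-span of some $t$ of them.

\begin{property}
\label{prop:degenerate}
Suppose that the first nonzero plane is plane $l$ and that its order
is $t+1$. If $CV=0$, then $V$ is $(t,m-l)$-degenerate.
\end{property}
\begin{IEEEproof}
Put $d=m-l$ and $C=z^lM$. Then $MV=0$ over $A_d$, and $M\equiv C_l$
modulo $z$. By Property \ref{prop:rank} there are a set $I$ of $b-t$
rows and a set $J$ of $b-t$ columns such that $\det M_{IJ}\equiv1$
modulo $z$. This determinant is a unit of $A_d$. The equations indexed
by $I$ therefore give $V_J=M_{IJ}^{-1}M_{IJ^c}V_{J^c}$, where $V_J$
denotes the rows of $V$ indexed by $J$. Finally, $|J^c|=t$.
\end{IEEEproof}

The conclusion does not involve the planes after $l$, however many
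bits they hold. Yet the modulus $z^{m-l}$ counts all of them. This is
how the finer planes protect plane $l$.

\begin{property}
\label{prop:count}
Let $V$ be a uniformly random $b\times r$ matrix over $A_m$, and let
$t<r\le n$ and $1\le d\le m$. Then $V$ is $(t,d)$-degenerate with
probability at most $b^t\,2^{-d(r-t)(b-t)}$.
\end{property}
\begin{IEEEproof}
Modulo $z^d$ the rows are independent and uniform on a set of size
$2^{dr}$. There are at most $b^t$ ways to choose $t$ rows. Their span
has at most $2^{dt}$ elements, and each of the other $b-t$ rows must
fall in it.
\end{IEEEproof}

\subsection{The Algorithm}

Fix a probability vector $w$. For large $q$ put
\begin{equation}
B=\log q,\qquad b=\lfloor\sqrt B\rfloor,\qquad
m_\tau=\lfloor w_\tau B/b\rfloor,\qquad m=m_2+\cdots+m_n .
\end{equation}
Description $i$ has a seed $v_i\in A_m^b$, known to the decoder.
\begin{enumerate}
\item Compute the bits $u_1,u_2,\ldots$ of Property
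\ref{prop:central}, and set the first $bm_1$ of them aside.
\item With the following bits fill, in this order, $m_2$ planes of
order $2$, then $m_3$ planes of order $3$, and so on up to order $n$.
Form $C$ by (\ref{eq:C}).
\item Let $\alpha_i(x)$ consist of the bits set aside and the vector
$Cv_i$.
\end{enumerate}
A description has $bm_1+bm\le B$ bits, each an $\F_2$-linear function
of the $u_j$. The decoder solves the received linear equations, finds
the longest prefix $u_1,\ldots,u_j$ on which all solutions agree, and
outputs $\hat x_j$. By linearity, $j$ depends only on the received
seeds. Given the central index and the seeds, encoding a description
and recovering the prefix take time polynomial in $nB$.

As an example, take two planes, of orders $2$ and $3$. A seed
$v=y+zy'$ gives the description
\begin{equation*}
(C_0y,\ C_1y+C_0y').
\end{equation*}
Suppose two descriptions arrive, with seeds $y_1+zy_1'$ and
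$y_2+zy_2'$. If $y_1$ and $y_2$ are distinct and nonzero, the first
halves determine $C_0$. With probability $2^{-b}$ we have $y_1=y_2$,
and the first halves coincide. But then $C_1$ cancels in the sum of
the second halves, leaving $C_0(y_1'+y_2')$. So $C_0$ is still
determined, unless $y_1$ and $y_1'+y_2'$ are linearly dependent. The
coarse plane fails with probability of order $2^{-2b}$, although it
occupies only $b$ bits of each description.

\section{Asymptotically Optimal Design}
\label{sec:opt}

We first bound the distortion of the proposed design. We then show
that no quantizer has better exponents.

\subsection{Distortion of the Proposed Index Assignment}

\begin{theorem}
\label{th:direct}
For every $w$ and $K$, the seeds can be chosen so that, under
independent delivery,
\begin{equation}
\label{eq:direct}
D_k\le2^{-2RE_k(w,\kappa_q)+O(\sqrt R)},\qquad1\le k\le n .
\end{equation}
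Under distinct delivery they can be chosen so that (\ref{eq:direct})
holds with $1$ in place of $\kappa_q$.
\end{theorem}
\begin{IEEEproof}
Draw the $K$ seeds independently and uniformly. Let $\bar D_r$ be the
distortion, averaged over the seeds, of a receiver with $r$ different
descriptions. Their seeds are the columns of a uniformly random
$b\times r$ matrix $V$.

Put $l_t=m_2+\cdots+m_t$, with $l_1=0$. Plane $l$ has order $t+1$ when
$l_t\le l<l_{t+1}$. Let $J(l)$ be the number of source bits that
precede plane $l$, and let $J(m)$ be the total number of bits. Then
\begin{equation}
\label{eq:round}
J(l_t)=Bj_t-O(\sqrt B),\qquad b(m-l_t)=Bh_t-O(\sqrt B).
\end{equation}

Suppose that the first bit left undetermined by the decoder lies in
plane $l$, of order $t+1$. Apply Property \ref{prop:degenerate} to the
difference of two solutions that disagree in this bit. It shows that
$V$ is $(t,m-l)$-degenerate. The decoded prefix has length at least
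$J(l)$, and this length is independent of $X$. Properties
\ref{prop:central} and \ref{prop:count} now give
\begin{equation}
\label{eq:sum}
\bar D_r\le c\,2^{-2J(l_r)/L}
+c\sum_{t=1}^{r-1}\ \sum_{l=l_t}^{l_{t+1}-1}
b^t\,2^{-(m-l)(r-t)(b-t)}\,2^{-2J(l)/L}.
\end{equation}
Define $\psi_t(l)=J(l)+\frac L2(r-t)b(m-l)$. Since $m=O(\sqrt B)$, the
term with indices $(t,l)$ is at most $2^{-2\psi_t(l)/L+O(\sqrt B)}$.
The leading term of (\ref{eq:sum}) is $c\,2^{-2\psi_r(l_r)/L}$.

The function $\psi_t$ is affine on $[l_t,l_{t+1}]$, and
$\psi_t(l_{t+1})\ge\psi_{t+1}(l_{t+1})$. Hence every value of $\psi$
that occurs is at least $\min_{t\le r}\psi_t(l_t)$. By
(\ref{eq:round}) this minimum is $BE_r(w,1)-O(\sqrt B)$. There are at
most $m+1$ terms and $B=LR$, so
\begin{equation}
\label{eq:Dr}
\bar D_r\le2^{-2RE_r(w,1)+O(\sqrt R)}.
\end{equation}

Under distinct delivery the seed average of $D_k$ is $\bar D_k$. Under
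independent delivery, $T^k$ contains exactly $r$ different indices
with probability at most $k^kK^{-(k-r)}\le k^k2^{-LR(k-r)\kappa_q}$.
By (\ref{eq:Ek}),
\begin{equation*}
E_r(w,1)+\frac L2(k-r)\kappa_q\ge E_k(w,\kappa_q),\qquad1\le r\le k .
\end{equation*}
So in both models the seed average of $D_k$ obeys the stated bound.

Finally, divide each $D_k$ by its seed average and sum over $k\le n$.
The sum has mean $n$. Some choice of seeds therefore makes every $D_k$
at most $n$ times its average.
\end{IEEEproof}

\subsection{Asymptotic Optimality of the Proposed Index Assignment}
\label{sub:converse}

In this subsection we take an arbitrary sequence of quantizers with
$q\to\infty$. Delivery is either independent, or distinct with
$K/q\to\infty$. Until Theorem \ref{th:main}, the law $P$ of the source
is supported on $[0,1)^L$ and has density at most a constant $\beta$.
It is allowed to vary along the sequence.

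The plan is to read a vector $w$ off the quantizers. We then show that
two points which look alike in $t$ descriptions have a substantial
chance of looking alike in $k$.

Write $x\sim_tx'$ if $\alpha_{T_i}(x)=\alpha_{T_i}(x')$ for all
$i\le t$. Let $\cC_t(x)=\{x':x'\sim_tx\}$ and $\cC_t=\cC_t(X)$.

\begin{definition}
The $t$-th twin $X_t$ of $X$ is a random point whose conditional law,
given $(X,T^n)$, is $P(\cdot\mid\cC_t)$.
\end{definition}

Given $T^n$, the pair $(X,X_t)$ has the law
\begin{equation}
\label{eq:twin}
\frac{\mathbf 1\{x\sim_tx'\}}{P(\cC_t(x))}\,P(dx)\,P(dx').
\end{equation}
This law is symmetric in $x$ and $x'$ and depends only on $T^t$.

Let $Q_\ell(x)$ be the dyadic cube of side $2^{-\ell}$ that contains
$x$, and put $\bar\ell=\lceil(n+1)R\rceil$. Let $\ell_t$ be the
largest $\ell\le\bar\ell$ with $Q_\ell(X)=Q_\ell(X_t)$. For
$\ell\le\bar\ell$,
\begin{equation*}
\Pr\{\ell_t\ge\ell\}=\E\sum_QP(Q\mid\cC_t)^2,
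\end{equation*}
where $Q$ runs over the dyadic cubes of side $2^{-\ell}$. The cells
are refined as $t$ grows, so by Jensen's inequality this probability
is nondecreasing in $t$.

Pass to a subsequence along which each of the bounded variables
$\ell_t/R$, $t\le n$, converges in distribution. Let $j_t$ be the
smallest point in the support of the limit, and put $j_0=0$. Then
$0\le j_1\le\cdots\le j_n\le n+1$. Fix $\eta\in(0,1)$, and put
$d_t=\lfloor(j_t-\eta)^+R\rfloor$. By the choice of $j_t$,
\begin{equation}
\label{eq:levels}
\Pr\{\ell_t\ge d_t\}\to1,\qquad
\liminf\Pr\{\ell_t<(j_t+\eta)R\}>0 .
\end{equation}
Define $w_\tau=(j_\tau-j_{\tau-1})/\tau\ge0$ and
$h_t=1-\sum_{\tau\le t}w_\tau$, so that (\ref{eq:jh}) holds. We do not
yet know that $h_t\ge0$. Summation by parts gives
\begin{equation}
\label{eq:parts}
\frac{j_t+th_t}{t}=1-\sum_{\tau<t}\frac{j_\tau}{\tau(\tau+1)} .
\end{equation}

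The first lemma says that the precision already delivered by fewer
descriptions forces almost all cells to be large.

\begin{lemma}
\label{lem:cells}
For each $t\le n$, $\Pr\{P(\cC_t)<q^{-j_t-th_t-n\eta}\}\to0$.
\end{lemma}
\begin{IEEEproof}
Call this event $G$, and suppose that $\Pr(G)\ge\delta>0$ along a
subsequence. Let $\tilde H$ and $\tilde\E$ denote entropy and
expectation conditioned on $G$.

For a discrete variable $U$ we have
$\Pr(U=u\mid T^t,G)\le\Pr(U=u\mid T^t)/\Pr(G\mid T^t)$. Also
$\tilde\E[1/\Pr(G\mid T^t)]\le1/\delta$. By Jensen's inequality,
\begin{equation}
\label{eq:cond}
\tilde H(U\mid T^t)\ge
\tilde\E\log\frac1{\Pr(U\mid T^t)}-\log\frac1\delta .
\end{equation}
Put $F_s=\tilde H(Z^s\mid T^t)$ for $s\le t$. For $\tau<t$ put
$W_\tau=Q_{d_\tau}(X)$ and $\Gamma_\tau=\tilde H(W_\tau\mid T^t)$. We
have $\Pr(Z^t\mid T^t)=P(\cC_t)$, and each value of $W_\tau$ has
probability at most $\beta2^{-Ld_\tau}$. So (\ref{eq:cond}) gives
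\begin{equation}
\label{eq:lower}
F_t\ge(j_t+th_t+n\eta)\log q-O(1),\qquad
\Gamma_\tau\ge(j_\tau-\eta)\log q-O(1).
\end{equation}

The twin $X_\tau$ can be generated from $(T^\tau,Z^\tau)$. By
(\ref{eq:levels}), some function of $(T^\tau,Z^\tau)$ therefore equals
$W_\tau$ with probability $1-o(1)$. This remains true after
conditioning on $G$. Since $W_\tau$ takes $2^{O(R)}$ values, Fano's
inequality gives $\tilde H(W_\tau\mid Z^\tau,T^t)=o(R)$. Hence
\begin{equation*}
\tilde H(Z^\tau\mid W_\tau,T^t)=F_\tau-\Gamma_\tau+o(R).
\end{equation*}

The event $G$ is unchanged by permuting $T_1,\ldots,T_t$. Thus the
entropy of a subset of $Z_1,\ldots,Z_t$, given $(W_\tau,T^t)$ and $G$,
depends only on the size of the subset. By submodularity it is concave
in that size, so $s^{-1}\tilde H(Z^s\mid W_\tau,T^t)$ is nonincreasing
in $s\le t$. This is Han's inequality \cite{Han78}. It follows that
\begin{equation*}
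F_{\tau+1}\le\Gamma_\tau+\tilde H(Z^{\tau+1}\mid W_\tau,T^t)
\le\Gamma_\tau+\frac{\tau+1}{\tau}(F_\tau-\Gamma_\tau)+o(R),
\end{equation*}
that is,
\begin{equation*}
\frac{F_{\tau+1}}{\tau+1}\le\frac{F_\tau}{\tau}
-\frac{\Gamma_\tau}{\tau(\tau+1)}+o(R).
\end{equation*}
Sum over $\tau<t$, and use $F_1\le\log q$, (\ref{eq:parts}) and the
second part of (\ref{eq:lower}). The result is
\begin{equation*}
F_t\le\bigl(j_t+th_t+(t-1)\eta\bigr)\log q+o(R),
\end{equation*}
which contradicts the first part of (\ref{eq:lower}).
\end{IEEEproof}

Let $a(x,x')$ be the fraction of the $K$ descriptions on which $x$ and
$x'$ agree, and put $a_t=a(X,X_t)$. The next lemma says that a large
cell concentrated in a small cube must consist of points that agree
often.

\begin{lemma}
\label{lem:agree}
For each $t\le n$ we have $\Pr\{a_t>q^{-h_t-(n+2)\eta}\}\to1$ and
$h_t\ge0$. Under distinct delivery, also $\Pr\{Ka_t>2n\}\to1$.
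\end{lemma}
\begin{IEEEproof}
In both delivery models $\Pr\{x\sim_tx'\}\le a(x,x')^t$. Average
(\ref{eq:twin}) over $T^t$. For all $\pi,\theta>0$ and all integers
$0\le d\le\bar\ell$ this gives
\begin{equation}
\label{eq:count}
\Pr\{P(\cC_t)\ge\pi,\ \ell_t\ge d,\ a_t\le\theta\}
\le\frac{\theta^t}{\pi}\int P(Q_d(x))\,P(dx)
\le\frac{\beta\,2^{-Ld}\,\theta^t}{\pi}.
\end{equation}
Take $\pi=q^{-j_t-th_t-n\eta}$, $d=d_t$ and
$\theta=q^{-h_t-(n+2)\eta}$. Since $2^{-Ld_t}\le2^Lq^{-j_t+\eta}$, the
right side is at most $\beta2^Lq^{-\eta}$. The first two events on the
left have probability tending to one, by Lemma \ref{lem:cells} and
(\ref{eq:levels}). This proves the first claim. The second follows
because $a_t\le1$, $\eta$ is arbitrary, and $h_t$ does not depend on
$\eta$.

For the third claim let $\rho=\sqrt{q/K}$, which tends to zero. Given
$T^t$ there are at most $q^t$ cells, so
$\Pr\{P(\cC_t)<\rho q^{-t}\}\le\rho$. Now (\ref{eq:count}) with
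$\pi=\rho q^{-t}$, $d=0$ and $\theta=2n/K$ gives
$\Pr\{Ka_t\le2n\}\le\rho+\beta(2n)^t\rho^{2t-1}\to0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:converse}
If the sequence satisfies $D_k\le2^{-2Re_k+o(R)}$ for all $k\le n$,
then $e\in\cE_\kappa$.
\end{lemma}
\begin{IEEEproof}
Fix $t\le k\le n$. The pairs $(X,T^n)$ and $(X_t,T^n)$ have the same
law, so receiver $k$ has distortion $D_k$ on either input. If
$X\sim_kX_t$, it gives the same output for both, and the two squared
errors add up to at least $\frac12\|X-X_t\|^2$. Hence
\begin{equation}
\label{eq:twopoint}
D_k\ge\tfrac14\,\E\bigl[\|X-X_t\|^2\,
\Pr\{X\sim_kX_t\mid X,X_t,T^t\}\bigr].
\end{equation}

We bound the two factors in turn. The law (\ref{eq:twin}) does not
involve $T_{t+1},\ldots,T_n$. Under independent delivery the
conditional probability in (\ref{eq:twopoint}) is therefore
$a_t^{k-t}$. Moreover $a_t\ge1/K$, because $X$ and $X_t$ agree on
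description $T_1$. Under distinct delivery $\kappa=1$, and when
$Ka_t>2n$ the conditional probability is
\begin{equation*}
\prod_{i=t}^{k-1}\frac{Ka_t-i}{K-i}\ge(a_t/2)^{k-t}.
\end{equation*}
By Lemma \ref{lem:agree}, in both models and with probability tending
to one,
\begin{equation}
\label{eq:survive}
\Pr\{X\sim_kX_t\mid X,X_t,T^t\}
\ge2^{-n}q^{-(k-t)(\min(\kappa,h_t)+(n+2)\eta)} .
\end{equation}

Call $X$ \emph{interior} if, for every $1\le\ell\le\bar\ell$, its
maximum-norm distance from the complement of $Q_\ell(X)$ is at least
$2^{-\ell}/\bar\ell^{\,2}$. This fails with probability at most
$2L\beta/\bar\ell\to0$. Since $h_t\ge0$, we have $j_t\le t\le n$. So
if $\ell_t<(j_t+\eta)R$, then $\ell_t<\bar\ell$, and $X_t$ lies
outside $Q_{\ell_t+1}(X)$. If $X$ is also interior, then
\begin{equation}
\label{eq:far}
\|X-X_t\|^2\ge\frac{2^{-2(j_t+\eta)R}}{4L\bar\ell^{\,4}} .
\end{equation}

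By (\ref{eq:levels}), the bounds (\ref{eq:survive}) and (\ref{eq:far})
hold together with probability bounded away from zero. Insert them in
(\ref{eq:twopoint}), use $q=2^{LR}$, and let first $q\to\infty$ and
then $\eta\to0$. We obtain
\begin{equation*}
e_k\le j_t+\frac L2(k-t)\min(\kappa,h_t).
\end{equation*}
Finally, add $h_n\ge0$ to $w_n$. This makes $w$ a probability vector.
It leaves the bounds with $t<n$ unchanged and can only relax the bound
with $t=k=n$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let $X\in\mathbb R^L$ have a density and a finite moment of order
above two, and fix $n$.
\begin{enumerate}
\item Under independent delivery, with
$\min(1,\log K/\log q)\to\kappa$, the set of achievable vectors is
$\cE_\kappa$.
\item Under distinct delivery, with $K/q\to\infty$, the set of
achievable vectors is $\cE_1$.
\end{enumerate}
In both cases the index assignment of Section \ref{sec:IA} attains
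every achievable vector.
\end{theorem}
\begin{IEEEproof}
Achievability is Theorem \ref{th:direct}. For the converse, choose a
set $S$ of positive probability that lies in a unit cube and on which
$g$ is bounded. Conditioning the source on $S$ multiplies each $D_k$
by at most $1/\Pr\{X\in S\}$. After a translation, Lemma
\ref{lem:converse} applies to the conditioned source.
\end{IEEEproof}

Remark IV.1: Under independent delivery, the uniformity of the $T_i$
enters the converse only through $a_t\ge1/K$. So $\cE_1$ is an outer
bound for independent draws from any distribution on quantizers with
$q$ levels, including dithered ones. Since $K=q$ already gives
$\kappa=1$, a server gains nothing in exponent from using more random
bits than it transmits.

\section{Entropy-Coded Descriptions}
\label{sec:entropy}

Lattice designs usually measure rate by entropy
\cite{VSS01,OJH06,HW06}. For independent servers with $\kappa=1$ this
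relaxation does not change the answer.

\begin{theorem}
Assume independent delivery and $\kappa=1$. Let the descriptions take
countably many values, subject only to
$K^{-1}\sum_iH(\alpha_i(X))\le\log q$. Then the set of achievable
vectors is still $\cE_1$.
\end{theorem}
\begin{IEEEproof}
Only the converse needs proof. Let $e$ be achievable, fix $\eta>0$,
and put $3\delta=\eta/(1+\eta)$. Call description $i$ \emph{short at
$x$} if the value $\alpha_i(x)$ has probability at least
$q^{-1-\eta}$. Each description has at most $q^{1+\eta}$ such values.

By Markov's inequality, $T_1$ is short at $X$ with probability at
least $3\delta$. So the points at which at least a fraction $\delta$
of the descriptions are short form a set of probability at least
$2\delta$. Intersect it with a fixed bounded set of probability at
least $1-\delta$ on which $g$ is bounded. Then intersect with a
suitable unit cube. We obtain a set $S_q$ whose probability is at
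least a constant $\delta'>0$. The source conditioned on $S_q$ has a
density bounded uniformly in $q$.

Define a new quantizer for this conditioned source. A new description
is indexed by a list of $N=\lceil R^2\rceil$ old indices. It reports
the position and the value of the first short description in the list,
or a null symbol if there is none. It takes at most
$q'=\lfloor Nq^{1+\eta}\rfloor+1$ values. The new decoder applies the
old one to the reported descriptions. If it sees a null symbol, it
outputs the center of the cube instead.

Given $X=x\in S_q$, the reported indices are independent, and each
takes any given value with probability at most $1/(\delta K)$. The new
distortions therefore satisfy
\begin{equation*}
D_k'\le\frac{D_k}{\delta^k\delta'}+k(1-\delta)^N .
\end{equation*}
The last term decays faster than any exponential in $R$, and the new
rate is $(1+\eta)R+o(R)$. Lemma \ref{lem:converse} gives
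$e/(1+\eta)\in\cE_1$. Let $\eta\to0$ and recall that $\cE_1$ is
closed.
\end{IEEEproof}

\section{Optimal Design Parameters}
\label{sec:param}

In this section $\kappa=1$, so the region is $\cE_1$ and the choice of
$w$ is a linear program.

\subsection{The Role of the Dimension}

\begin{corollary}
The region $\cE_1$ equals the classical region (\ref{eq:classical}) if
and only if $n\le\max(1,L/2)$.
\end{corollary}
\begin{IEEEproof}
The case $n=1$ is immediate. If $n\le L/2$ and $t<k$, then
$\frac L2(k-t)h_t\ge nh_t\ge j_k-j_t$, so $E_k(w,1)=j_k$. Now let
$n>\max(1,L/2)$. The classical region allows $e_n=n$. In $\cE_1$ this
would force $w_n=1$, and then the constraint with $t=n-1$ would give
$e_n\le L/2<n$.
\end{IEEEproof}

\begin{corollary}
\label{cor:single}
Let $k\le n$ and $\tau=\lceil kL/(L+2)\rceil$. The largest value of
$e_k$ in $\cE_1$ is $1$ if $\tau=1$. Otherwise it is
\begin{equation*}
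\min\Bigl\{\tau,\ \frac L2(k-\tau+1)\Bigr\}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
The choice $w_\tau=1$ attains the stated value. Conversely, the bound
for $t$ in (\ref{eq:Ek}) is at most $\max\{t,\frac L2(k-t)\}$, for
every $w$. Now $\tau$ is the least $t\ge1$ with $t\ge\frac L2(k-t)$.
Use $t=\tau$, and also $t=\tau-1$ if $\tau\ge2$.
\end{IEEEproof}

\begin{table}[htb]
\centering
\begin{tabular}{|c|ccccccccc|}
\hline
$k$   & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\hline
$L=1$ & 1 & 1 & 1 & 3/2 & 2 & 2 & 5/2 & 3 & 3\\
$L=2$ & 1 & 1 & 2 & 2 & 3 & 3 & 4 & 4 & 5\\
$L=4$ & 1 & 2 & 2 & 3 & 4 & 4 & 5 & 6 & 6\\
$L=8$ & 1 & 2 & 3 & 4 & 4 & 5 & 6 & 7 & 8\\
\hline
\end{tabular}
\caption{Largest exponent $e_k$ in $\cE_1$. The classical value is
$k$.}
\label{tab:single}
\end{table}

Table \ref{tab:single} lists some values. For scalars, three
descriptions give no better exponent than one. For large $k$ the
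fraction $L/(L+2)$ of the received rate is useful. This fraction is
familiar from the random coding bound for a quantizer followed by a
channel code \cite{Merhav14}.

Remark VI.1: Under distinct delivery, if $q$ is a prime power and
$K\le q$, a Reed--Solomon code gives $e_k=k$. For $k>\max(1,L/2)$ the
optimal exponent therefore drops abruptly, to the value in Corollary
\ref{cor:single}, as soon as $K/q\to\infty$.

\subsection{Expected Distortion over Lossy Channels}

Let there be $n$ independent servers, each of whose packets is lost
independently with probability $p$. The criterion of \cite{HW06}
becomes
\begin{equation*}
D=\sum_{k=0}^n\binom nk(1-p)^kp^{n-k}D_k,
\end{equation*}
where $D_0$ is the variance of the source. If $p=2^{-2\gamma R}$ with
$\gamma>0$, Theorem \ref{th:main} shows that the best exponent of $D$
is
\begin{equation*}
\max_w\ \min_{0\le k\le n}\{E_k(w,1)+\gamma(n-k)\},
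\end{equation*}
with $E_0=0$. The distortion $D$ reaches the exponent of its floor
$p^nD_0$ exactly when $e_k\ge\gamma k$ for all $k\le n$. Let
$\gamma_n$ be the largest $\gamma$ for which this is possible, and let
$S_n=1+\frac12+\cdots+\frac1n$.

\begin{corollary}
\label{cor:linear}
$(S_n+2/L)^{-1}\le\gamma_n\le S_n^{-1}$.
\end{corollary}
\begin{IEEEproof}
If $j_k\ge\gamma k$ for all $k$, then (\ref{eq:parts}) with $t=n$ and
$h_n=0$ gives $1\ge\gamma S_n$. For the lower bound let
$\gamma=(S_n+2/L)^{-1}$, take $w_\tau=\gamma/\tau$, and add
$2\gamma/L$ to $w_n$. Then $j_t\ge\gamma t$ for all $t$, and
$\frac L2h_t\ge\gamma$ for $t<n$. Hence $E_k(w,1)\ge\gamma k$.
\end{IEEEproof}

The upper bound $S_n^{-1}$ is the value given by (\ref{eq:classical})
for coordinated servers. Under this criterion, therefore, the relative
cost of not coordinating vanishes as $n$ grows.

\subsection{Comparison with Priority Encoding}

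Let $X$ be uniform on $[0,1)^L$, with the binary digits of its
coordinates interleaved. Given $w$, put
$b_\tau=\lfloor w_\tau\log q\rfloor$. For $\tau=1,\ldots,n$ in turn,
PET writes the next $\tau b_\tau$ digits into a polynomial of degree
less than $\tau$ over $\F_{2^{b_\tau}}$, highest coefficient first. A
description contains one value of each polynomial. We let each server
choose its evaluation points independently and uniformly. Define
\begin{equation*}
r_1(k)=1,\qquad
r_\tau(k)=\min\Bigl\{\tau,\frac L2(k-\tau+1)^+\Bigr\}\quad(\tau\ge2).
\end{equation*}

\begin{lemma}
\label{lem:pet}
The exponents of this scheme satisfy $e_k\le\sum_\tau w_\tau r_\tau(k)$.
\end{lemma}
\begin{IEEEproof}
Let $\tau\ge2$ and $w_\tau>0$. With probability at least
$2^{-b_\tau(k-\tau+1)^+}$, the $k$ evaluation points of layer $\tau$
take at most $\tau-1$ values. Some monic polynomial of degree $\tau-1$
then vanishes at all of them. So the highest coefficient of the layer
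is uniform given everything received. Its $b_\tau$ digits start at
position $j_{\tau-1}\log q+O(1)$, and hence the conditional distortion
is at least a constant times $2^{-2Rj_{\tau-1}}$. This shows
\begin{equation}
\label{eq:pet}
e_k\le j_{\tau-1}+\frac L2(k-\tau+1)^+w_\tau .
\end{equation}
Apply (\ref{eq:pet}) to the least $\tau$ with $w_\tau>0$ and
$r_\tau(k)<\tau$. Its right side is then
$\sum_{\sigma\le\tau}w_\sigma r_\sigma(k)$. If there is no such
$\tau$, the claim reads $e_k\le j_n$, which holds because later digits
are not sent.
\end{IEEEproof}

For example, let $L=1$ and $n=8$. Every $\tau$ has
$2r_\tau(4)+r_\tau(8)\le5$, so PET obeys $2e_4+e_8\le5$. The proposed
design with $w_2=w_3=\frac12$ attains $(e_4,e_8)=(\frac32,\frac52)$,
for which $2e_4+e_8=\frac{11}2$.

The loss persists for large $n$. Put
$f_\tau(y)=\min\{\tau,\frac L2(y-\tau)^+\}$. This function is
nondecreasing, $r_\tau(k)\le L+f_\tau(k)$, and
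$\int_0^\infty f_\tau(y)y^{-2}\,dy=\frac L2\ln(1+\frac2L)$. Suppose
that PET has $e_k\ge\gamma k$ for all $k\le n$. Multiply the bound of
Lemma \ref{lem:pet} by $1/(k(k+1))$ and sum from
$k_0=\lceil\ln n\rceil$ to $n$. This gives
\begin{equation*}
\gamma\sum_{k=k_0}^n\frac1{k+1}\le\frac L{k_0}
+\frac L2\ln\Bigl(1+\frac2L\Bigr).
\end{equation*}
By Corollary \ref{cor:linear},
$\gamma/\gamma_n\le\frac L2\ln(1+\frac2L)+o(1)$ as $n\to\infty$. The
limiting factor is below one in every dimension, and is about $0.55$
for scalars.

\section{Conclusion}
\label{sec:concl}

We determined the simultaneous high-resolution exponents of multiple
description quantizers of fixed dimension, for any fixed number of
receivers and for sources with a density and a moment of order above
two. The result covers independent servers for every growth rate of
$K$, and distinct descriptions when $K/q\to\infty$. The whole region
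is attained by a cubic lattice quantizer and a linear index assignment
in which the finer layers also protect the coarser ones.

Two questions remain open. For distinct descriptions with
$K=q^\kappa$, $0<\kappa\le1$, we have not determined the joint region
of several receivers. Also, our bounds match only in the exponent. The
term $O(\sqrt R)$ in Theorem \ref{th:direct} matters at practical
rates, and we do not know the true order of the correction.

\end{document}
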